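# Optimal Perturbation for Privacy-Preserving Mining of Long Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In perturbation-based mining, each client randomizes her own record, and the miner must recover the frequent itemsets from the reports. Agrawal and Haritsa asked which perturbation matrix does this most accurately under an amplification bound $\gamma=e^\varepsilon$, now called $\varepsilon$-local differential privacy. We determine the number of clients needed, at every privacy level $\varepsilon\ge1$, up to constants in the exponent.

Suppose records have at most $d$ items and there are at most $M$ maximal frequent itemsets. For a fixed support threshold and tolerance, the least number of clients, over all matrices and all reconstruction methods, is
$$\exp\Theta\Big(h\ln\Big(1+\frac{d}{h(h+\varepsilon)}\Big)\Big),\qquad h=\sqrt{\min\{\ln M,\,d\}},$$
up to a factor logarithmic in $M$ and in the number of items. The length of the patterns does not appear.

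In particular, no fixed matrix has cost polynomial in the size of the answer. We show that this can be achieved by choosing the matrix afresh in $\log_2\log_2k+O(1)$ rounds, where $k$ is the pattern length. Clients and time are then polynomial in the number of items and frequent itemsets. Two rounds are provably not enough.

## 1 Introduction

A client who does not trust a data miner can randomize her record before sending it. The miner must then find the frequent itemsets from the randomized reports alone. Long itemsets are often the informative ones: a dozen symptoms that recur together say more than any pair does. They are also the itemsets that randomization damages most.

The FRAPP framework of Agrawal and Haritsa [1] made this a design problem: among all perturbation matrices that meet the privacy constraint, find the most accurate. They proposed the gamma-diagonal matrix, whose condition number does not grow with itemset length, and saw in this a route to long patterns. That condition number, however, grows with the number of possible records, which is exponential in the number $d$ of attributes.

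Later work brought the cost of length-$k$ itemsets down to $d^{O(\sqrt k)}$ clients, and proved a lower bound of $(d/k)^{\Omega(\sqrt k)}$ for constant $\gamma$ [10, 20]. Long patterns therefore appeared to be out of reach.

### 1.1 The Cost of Long Patterns

We show that the cost of identifying the patterns is governed by their *number*, whatever their length. The table gives three cases, omitting logarithmic factors.

| Maximal frequent itemsets | Privacy level | Clients necessary and sufficient |
|---|---|---|
| $O(1)$, of any length | any $\varepsilon\ge1$ | $(1+d/\varepsilon)^{\Theta(1)}$ |
| $d^{\Theta(1)}$, of any length | $1\le\varepsilon\le d^{0.99}$ | $\exp\Theta(\ln^{3/2}d)$ |
| unrestricted | any $\varepsilon\ge 1$ | $\exp\Theta(\min\{\sqrt d,\ d/\varepsilon\})$ |

For patterns of length $\Theta(d)$, the length-based bound is exponential in $\sqrt d$ in all three rows.

### 1.2 Contributions

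- A perturbation matrix and a reconstruction rule whose cost is independent of pattern length.
- A matching lower bound for every matrix and every miner, at every privacy level $\varepsilon\ge1$.
- An output-polynomial scheme with doubly logarithmically many rounds. Level-wise mining in the style of Apriori uses $k$ rounds.
- A proof that neither one nor two rounds can be output-polynomial.

### 1.3 Organization

Section 2 gives the framework and states the theorems. Section 3 constructs the matrix, Section 4 applies it to long patterns, and Section 5 proves it optimal. Section 6 treats matrices chosen in rounds. Section 7 reviews related work, and Section 8 concludes.

## 2 The Framework

**Data Model.** There are $D\ge2$ items, and a record is a set of at most $d$ of them. A categorical database with $d$ attributes is the special case in which items are attribute–value pairs. The $N$ clients hold independent samples from an unknown distribution.

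The support $\operatorname{sup}(T)$ of an itemset $T$ is the probability that a record contains it. Fix a threshold $\theta$ and a tolerance $\alpha$ with $0<\theta-\alpha<\theta+\alpha<1$. An itemset is *frequent* if its support is at least $\theta$, and *maximal* if, in addition, no proper superset is frequent. Unless stated otherwise, constants depend only on $\theta$ and $\alpha$.

**Perturbation Model.** A client with record $u$ reports $v$ with probability $A_{vu}$, where $v$ ranges over any finite set. The privacy requirement [11, 15] is
$$A_{vu}\le\gamma A_{vu'}\quad\text{for all }v,u,u',\qquad \gamma=e^\varepsilon,\ \ \varepsilon\ge1 .$$

Each client reports once. In an *$r$-round scheme* the clients form $r$ groups. The matrices of a group may differ between clients, and may depend on public randomness and on the reports of earlier groups. FRAPP is a one-round scheme.

**Mining Objective.** With probability at least $2/3$, the miner must produce a family that contains every itemset of support at least $\theta+\alpha$ and none of support below $\theta-\alpha$. Since a long pattern has exponentially many subsets, the family may be given by a membership rule.

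### 2.1 Main Results

For $M\ge3$, put
$$h=\sqrt{\min\{\ln M,d\}},\qquad \Phi=h\ln\Big(1+\frac d{h(h+\varepsilon)}\Big).$$

**Theorem 1:** *There are constants $c,C>0$ such that the following hold for distributions with at most $M$ maximal frequent itemsets.*

*(a) Some one-round scheme meets the mining objective with $Ce^{C\Phi}h^2\ln D$ clients.*

*(b) If $D\ge Cd$, every one-round scheme needs at least $ce^{c\Phi}$ clients. This remains true for categorical data with at most $M$ frequent itemsets in total.*

For $2\le k\le\log_2F$, let $\mathcal C(F,k)$ be the class of distributions on at most $F$ items that have at most $F$ frequent itemsets, none longer than $k$. The length bound $\log_2F$ holds automatically.

**Theorem 2:** *On $\mathcal C(F,k)$, the miner can list a family meeting the objective, with its supports to within $\alpha$, using*

*(a) $\log_2\log_2k+O(1)$ rounds and $F^{O(1)}$ clients and time; or*

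*(b) any $r\ge1$ rounds and $F^{O(k^{1/(2^{r+1}-2)}\ln k)}$ clients and time.*

**Theorem 3:** *For every $\varepsilon\ge1$ and $s\ge1$ there is a $k$ such that, for infinitely many $F$, every two-round scheme for $\mathcal C(F,k)$ needs more than $F^s$ clients.*

## 3 Choice of Perturbation Matrix

The gamma-diagonal matrix on $n$ symbols has condition number $c_n=1+n/(\gamma-1)$. It passes its input through with probability $1/c_n$, and otherwise outputs a uniform symbol. We apply it to a short random digest of the record.

### 3.1 Perturbation Algorithm

The parameters are an integer $b\ge1$ and a rate $0<\rho\le1/2$. Each client proceeds as follows.

1. Every item $i$ of the universe is independently *sampled* with probability $2\rho$, and then given a uniform cell $H(i)\in\{1,\dots,2b\}$. These choices are public and fresh for each client.
2. If more than $b$ items of her record $u$ are sampled, her digest is $\bot$. Otherwise it is the lexicographically first set of $b$ cells that contains the cells of all sampled items of $u$.
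3. She perturbs the digest with the gamma-diagonal matrix on its $n=\binom{2b}b+1\le4^b$ possible values.

Step 1 does not depend on $u$, so the privacy requirement holds.

### 3.2 Reconstruction Model

For an itemset $S$ and a digest $V\ne\bot$, let $J$ count the sampled items of $S$ whose cells lie outside $V$. Items of $u$ never contribute. The digest depends only on the random choices for items of $u$. Given those choices, $J$ is therefore binomial with parameters $z=|S\setminus u|$ and $\rho$.

For a polynomial $q$, let
$$g(j)=\Big(\frac{1-\rho}\rho\Big)^j\Delta^jq(0),$$
where $\Delta$ is the forward difference. Newton's formula gives
$$E\,g(J)=(1-\rho)^z\sum_j\binom zj\Delta^jq(0)=(1-\rho)^zq(z).\tag{1}$$

Put $G(V)=g(J)$ and $G(\bot)=0$, and let $\bar G$ be the average of $G$ over all $n$ digests. From a report $v$ the miner forms
$$\widehat G=c_nG(v)-(c_n-1)\bar G .$$
This is an unbiased estimate of the value of $G$ at the true digest.

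### 3.3 Estimation Error

**Lemma 1:** *Let $K\ge2$ be an integer and $0<\eta\le1/2$. Put*
$$\rho=\min\Big\{\frac12,\frac{\eta b}{8d}\Big\},\qquad t=\Big\lceil2\sqrt K\ln\frac8\eta\Big\rceil,\qquad a=\frac{t^2}{K-1},$$
$$R=2\Big(1+\frac{4^b}{\gamma-1}\Big)\Big(1+\frac{ea}{\rho t}\Big)^t .$$
*Then $O(R^2\eta^{-2}(K\ln D+\ln(1/\zeta)))$ clients suffice to estimate the supports of all itemsets of length at most $K$ to within $\eta$, with probability at least $1-\zeta$.*

**Proof.** Let $\mathcal T$ be the Chebyshev polynomial of degree $t$. Put $w_0=K/(K-1)$ and
$$q(z)=\mathcal T\Big(\frac{K-z}{K-1}\Big)\Big/\mathcal T(w_0).$$
We have $\mathcal T(w_0)\ge\frac12(1+\sqrt{2/K})^t\ge4/\eta$. Hence $q(0)=1$, and $|q(z)|\le\eta/4$ for $1\le z\le K$. By Markov's inequality, the digest is $\bot$ with probability at most $2\rho d/b\le\eta/4$. By (1), $E\widehat G$ is then within $\eta/4$ of the indicator of $S\subseteq u$.

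Next we bound $g$. For $j\le K$ we have $\Delta^jq(0)=q^{(j)}(\xi)$ for some $\xi\in[0,K]$. On $[0,w_0]$, the function $|\mathcal T^{(j)}|$ is largest at $w_0$. The ratio $\mathcal T^{(j)}(w)/\mathcal T(w)$ is a sum of products of terms $1/(w-w_i)$, where the $w_i<1$ are the roots of $\mathcal T$. It is therefore nonincreasing for $w\ge1$, and
$$\frac{\mathcal T^{(j)}(w_0)}{\mathcal T(w_0)}\le\mathcal T^{(j)}(1)=\prod_{l=0}^{j-1}\frac{t^2-l^2}{2l+1}\le\frac{t^{2j}}{j!}.$$

For $j\le\min\{t,K\}$, using $j!\ge(j/e)^j$ and $(t/j)^j\le\binom tj$, we get
$$|g(j)|\le\frac{(a/\rho)^j}{j!}\le\binom tj\Big(\frac{ea}{\rho t}\Big)^j\le\Big(1+\frac{ea}{\rho t}\Big)^t .$$
Also $g(j)=0$ for $j>t$. Thus $|\widehat G|\le R$. Average $\widehat G$ over the clients, and apply Hoeffding's inequality and a union bound over the itemsets. ∎

## 4 Application to Long Patterns

Lemma 1 concerns short itemsets. When the patterns are few, short itemsets determine the long ones.

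**Lemma 2:** *Suppose there are at most $M$ maximal frequent itemsets. Every $T$ with $\operatorname{sup}(T)<\theta-\alpha$ has an infrequent subset of size at most $\lfloor\alpha^{-1}\ln M\rfloor+1$.*

**Proof.** We grow a set $S\subseteq T$ from the empty set. Let $\mathcal M$ be the family of maximal frequent itemsets that contain the current $S$.

For each $U\in\mathcal M$, a record contains $U$ but not $T$ with probability at least $\operatorname{sup}(U)-\operatorname{sup}(T)>\alpha$. By averaging, some record $u\not\supseteq T$ contains at least an $\alpha$ fraction of the members of $\mathcal M$. Add to $S$ an item of $T\setminus u$. None of those members contains this item, so $|\mathcal M|$ is multiplied by at most $1-\alpha$.

After the stated number of steps, $\mathcal M$ is empty. Then $S$ is infrequent. ∎

**Proof of Theorem 1(a).** Let
$$K=\min\{\lfloor\alpha^{-1}\ln M\rfloor+1,\ d+1\}=O(h^2).$$
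Apply Lemma 1 with $\eta=\alpha/3$, $\zeta=1/3$ and $b=\lceil\max\{h,\varepsilon/2\}\rceil$. Accept $T$ exactly when all its subsets of size at most $K$ have estimated support at least $\theta+\alpha/2$.

An itemset of support at least $\theta+\alpha$ is accepted. An itemset of support below $\theta-\alpha$ has an infrequent subset of size at most $K$, by Lemma 2 or because any $d+1$ items have support zero. It is therefore rejected.

It remains to bound $R$. We have $t=O(h)$, $a=O(1)$ and $1/\rho=O(1+d/(h+\varepsilon))$. Since $t\ln(1+y/t)$ increases with $t$,
$$t\ln\Big(1+\frac{ea}{\rho t}\Big)=O(\Phi+1).$$
If $\varepsilon\ge2h$, then $4^b\le4\cdot2^\varepsilon=O(\gamma-1)$. Otherwise $h(h+\varepsilon)\le3d$, so $\Phi\ge h\ln(4/3)$ and $b=O(\Phi)$. In both cases $\ln R=O(\Phi+1)$. ∎

If the bound $M$ holds at every threshold in $[\theta,1]$, the same reports also give the support of every frequent $T$ to within $2\alpha$. The estimate is the least estimated support of a subset of $T$ of size at most $K$. To see this, apply Lemma 2 with the least true support of such a subset as the threshold.

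## 5 Optimality of the Matrix

We use two known facts.

**Fact A** ([17], in the dual form of [3]). *For every $\eta>0$ there is $c_\eta>0$ such that, for each $k\ge1$, there are distributions $\pi_0,\pi_1$ on $\{0,1\}^k$ with $\pi_1(0^k)-\pi_0(0^k)\ge1-\eta$ that agree on every set of fewer than $c_\eta\sqrt k$ coordinates.*

**Fact B** (hypercontractivity; [18, Chapter 10]). *Consider a product of finite probability spaces in each of which every point has mass at least $1/Q$. If $f$ is a sum of functions of at most $j$ coordinates each, then $\|f\|_p\le(pQ)^{j/2}\|f\|_2$ for $p\ge2$. Also $\|f\|_2\le C_{Q,j}\|f\|_1$.*

### 5.1 Hiding a Pattern

Let $Q=\lceil1/\theta\rceil+2$, and consider categorical records in $\mathbb Z_Q^d$. A *placement* consists of an injection $\phi:[k]\to[d]$ and a vector $\sigma\in\mathbb Z_Q^d$.

To *plant* a distribution $\pi$ on $\{0,1\}^k$, draw $\xi\sim\pi$. Attribute $\phi(i)$ takes the value $\sigma_{\phi(i)}$ if $\xi_i=0$, and a uniformly random other value if $\xi_i=1$. All remaining attributes are independent and uniform.

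Call the $k$ items $(\phi(i),\sigma_{\phi(i)})$ *marked*. An unmarked item has support at most $1/(Q-1)<\theta$, so frequent itemsets consist of marked items.

**Lemma 3:** *Let $\pi,\pi'$ agree on every set of fewer than $t$ coordinates, where $t\ge1$ is an integer. Suppose that*
$$x=2eQ\,\frac kd\max\Big\{1,\frac\varepsilon t\Big\}\le\frac12 .$$
*For any admissible matrix, the total variation distance between the reports under the two planted distributions is at most $\sqrt2\,x^{t/2}$, on average over a uniform placement.*

**Proof.** Norms and inner products refer to the uniform measure on $\mathbb Z_Q^d$. Write each nonzero row as $A_{vu}=q_vf_v(u)$ with $Ef_v=1$. Then $\sum_vq_v=1$ and $0\le f_v\le\gamma$. If $\Gamma$ is the difference of the two planted densities, the distance equals $\frac12\sum_vq_v|\langle f_v,\Gamma\rangle|$.

Fix $f=f_v$, and let $f_j$ be its Fourier component on characters that involve exactly $j$ coordinates. For $p\ge2$ with conjugate exponent $p'$, we have $\|f\|_{p'}\le\gamma^{1/p}$. Hölder's inequality and Fact B give
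$$\|f_j\|_2^2=\langle f,f_j\rangle\le\gamma^{1/p}(pQ)^{j/2}\|f_j\|_2 .$$
Taking $p=2\max\{1,\varepsilon/j\}$ yields
$$\|f_j\|_2^2\le\big(2eQ\max\{1,\varepsilon/j\}\big)^j.\tag{2}$$

Every Fourier coefficient of $\Gamma$ has modulus at most 2. It vanishes unless its character involves at least $t$ coordinates, all in the image of $\phi$. Changing $\sigma$ translates $\Gamma$, so averaging over $\sigma$ removes all cross terms from $|\langle f,\Gamma\rangle|^2$. A fixed set of $j$ coordinates lies in the image of $\phi$ with probability at most $(k/d)^j$. By (2),
$$E_{\phi,\sigma}|\langle f,\Gamma\rangle|^2\le4\sum_{j\ge t}(k/d)^j\|f_j\|_2^2\le4\sum_{j\ge t}x^j\le8x^t .$$
Take square roots and average over $v$. ∎

### 5.2 The Lower Bound

**Proof of Theorem 1(b).** Let $k=\lfloor h^2\rfloor$, and take $\pi_0,\pi_1$ from Fact A with $\eta<\min\{\theta-\alpha,\,1-\theta-\alpha\}$. Each planted distribution has at most $2^k\le M$ frequent itemsets.

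The set of all marked items must be accepted under $\pi_1$ and rejected under $\pi_0$. For every placement, the two transcripts must therefore be at distance at least $1/3$. Given the public randomness, their distance is at most the sum of the distances of the individual reports. With $t=\lceil c_\eta\sqrt k\rceil$, Lemma 3 gives
$$N\ge x^{-t/2}/(3\sqrt2)\qquad\text{whenever }x\le1/2 .$$

Put $y=d/(h(h+\varepsilon))$. Then $x\le C_1/y$ for a constant $C_1$. Let $C_0=\max\{3,2C_1^2\}$.

If $y\ge C_0$, then $1/x\ge\sqrt{1+y}\ge2$. Hence $N\ge(1+y)^{t/4}/(3\sqrt2)$, which is the required bound because $t=\Omega(h)$.

If $y<C_0$, let $h_0\in(0,h)$ solve $C_0h_0(h_0+\varepsilon)=d$. Then $\Phi\le d/(h+\varepsilon)\le C_0h_0$. For $h_0<1$ the claim is trivial. Otherwise the previous case, with $h_0$ in place of $h$, gives $N=\Omega(e^{\Omega(h_0)})$, which suffices. ∎

## 6 Adapting the Perturbation Matrix

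Take $\varepsilon$ fixed and $M=D=F=\Theta(d)$ in Theorem 1(b). One round then needs $\exp\Omega(\ln^{3/2}F)$ clients, although there are only $F$ frequent itemsets. We now ask how often the matrix must be changed to make the cost polynomial in $F$.

### 6.1 Doubly Logarithmically Many Rounds Suffice

Call an itemset a *target* if its support is at least $\theta+\alpha$. A *$\kappa$-cover* is a list of at most $F$ sets, each of at most $\kappa F^{1/\kappa}$ items, such that every target lies in one of them. The whole universe, as a single set, is a $1$-cover.

**Lemma 4:** *Let $1\le\kappa<\kappa'\le k$ be integers. Given a $\kappa$-cover, one round with*
$$F^{O(1+\sqrt{\kappa'}\ln\kappa'/\kappa)}$$
*clients and time produces a $\kappa'$-cover, with failure probability at most $1/(3k)$. If $\kappa'=k$, it produces the answer required by Theorem 2.*

**Proof.** Put $\delta=\alpha/(10\kappa')$ and $K=\lceil1/\delta\rceil+1$. Assign separate clients to each set $W$ of the cover. They restrict their records to $W$ and apply Lemma 1 with $d=|W|$, $b=1$, $\eta=\delta$ and $\zeta=1/(3kF)$. Here $t=O(\sqrt{\kappa'}\ln\kappa')$, so
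$$\ln R=O\big(\sqrt{\kappa'}\ln\kappa'\,(\kappa^{-1}\ln F+\ln\kappa')\big).$$
Since $\sqrt{\kappa'}\ln^2\kappa'=O(k)=O(\ln F)$, the number of clients is as stated. Assume from now on that all the estimates $\hat s_W$ are accurate to within $\delta$.

Run Apriori inside each $W$, up to length $K-1$, retaining the itemsets whose estimate is at least $\theta+3\alpha/4$. A retained $S$ has support at least $\theta+\alpha/2$. Hence at most $F$ distinct sets are retained, and only $F^{O(1)}$ candidates are examined. Every subset of a target of length at most $K-1$ is retained. If $\kappa'=k$, the retained sets are the required answer.

For each retained $S$, let $W'(S)$ consist of $S$ and all items $i$ such that
$$\hat s_W(S)-\hat s_W(S\cup\{i\})\le3\delta$$
for some $W\supseteq S\cup\{i\}$ in the cover. We check that these sets form a $\kappa'$-cover.

*Size.* For $i\in W'(S)$, a record contains $S$ but not $i$ with probability at most $5\delta$. Any $\kappa'$ items of $W'(S)$ therefore have joint support at least $\theta+\alpha/2-5\delta\kappa'=\theta$. If $m=|W'(S)|\ge\kappa'$, it follows that
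$$(m/\kappa')^{\kappa'}\le\binom m{\kappa'}\le F .$$

*Coverage.* Let $T\subseteq W$ be a target. Starting from $S=\emptyset$, keep adding an item of $T$ that lowers the true support by more than $\delta$. This stops within $1/\delta$ steps. The resulting $S$ is retained, and every remaining item of $T$ has estimated drop at most $3\delta$. Thus $T\subseteq W'(S)$. ∎

**Proof of Theorem 2.** Apply Lemma 4 along an increasing sequence $1=\kappa_0,\kappa_1,\dots$, truncated at $k$. The total failure probability is at most $1/3$.

For (a), take $\kappa_1=2^{16}$ and $\kappa_{j+1}=\lceil(\kappa_j/\log_2\kappa_j)^2\rceil$. Each round costs $F^{O(1)}$. The numbers $x_j=\log_2\kappa_j$, for $j\ge1$, satisfy
$$x_{j+1}\ge2x_j\Big(1-\frac{\log_2x_j}{x_j}\Big)\ge\frac32x_j .$$
The series $\sum_j(\log_2x_j)/x_j$ therefore converges, and so $x_j=\Omega(2^j)$. The sequence reaches $k$ within $\log_2\log_2k+O(1)$ rounds.

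For (b), let $s=\lceil k^{1/(2^{r+1}-2)}\rceil$ and $\kappa_{j+1}=(s\kappa_j)^2$. Each round costs $F^{O(s\ln k)}$, and $\kappa_r=s^{2^{r+1}-2}\ge k$. ∎

### 6.2 Two Rounds Do Not Suffice

We build a pattern from the triples of a hidden set $X$. A small fraction of decoy records keeps the first round from learning $X$. Without $X$, the second round cannot measure the support of the pattern.

**Proof of Theorem 3.** Fix $\eta>0$ with $(1-\eta)^2\ge\theta+\alpha$ and $2\eta<\theta-\alpha$. Put $C=\lceil\ln(2/\theta)\rceil+2$ and $\ell=4C\lceil s+1\rceil$. Choose an integer $n$ large in terms of these constants, and then let $P\to\infty$.

*Bits.* There is a bit $\xi_i$ for each point of $[P]$ and for each triple of points. For $\lambda=(\lambda_1,\lambda_2)$, let $\Pi_\lambda$ make the bits independent, with mean $\lambda_1$ on points and $\lambda_2$ on triples. Write $\lambda(i)$ for the mean of bit $i$. Let $\lambda^*=(n^{-0.55},n^{-2})$. For an $n$-subset $X\subseteq[P]$, the *$X$-bits* are those of the points and triples inside $X$.

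*Main records.* Let $m=\lfloor n^{1.3}\rfloor$ and $t=\lceil c_\eta\sqrt m\rceil$. Take $\pi_0,\pi_1$ on $\{0,1\}^m$ from Fact A.

Call a set of $m$ triples inside $X$ *spread* if every set of at most $n^{0.6}$ points contains fewer than $t$ of them. For a uniformly random set of $m$ triples, a given set of $\lfloor n^{0.6}\rfloor$ points violates this with probability at most $(O(n^{0.1})/t)^t\le e^{-t}$. Since $t=\Theta(n^{0.65})$, a union bound shows that at least half of all such sets are spread.

For $\beta\in\{0,1\}$, define a distribution $\nu_{X,\beta}$ as follows. Draw a uniform spread set, and draw its bits, in a fixed order, from $\pi_\beta$. Set all other $X$-bits to zero. Draw the remaining bits as in $\Pi_{\lambda^*}$.

For a set $U$ of at most $4\ell$ of the $X$-bits, put
$$m_U=E_{\nu_{X,\beta}}\prod_{i\in U}(\xi_i-\lambda^*(i)).$$
This does not depend on $\beta$, because $4\ell<t$. Any $j$ given triples lie in the spread set with probability at most $2(m/\binom n3)^j$. Hence, if $U$ has $j_1$ points and $j_2$ triples,
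$$|m_U|\le2\,n^{-0.55j_1}\Big(n^{-2}+m\big/\tbinom n3\Big)^{j_2}.$$
Summing over $U$ gives
$$\sum_{U\ne\emptyset}m_U^2\le4\Big[(1+n^{-1.1})^n\big(1+O(n^{-3.4})\big)^{n^3}-1\Big]=O(n^{-0.1}).\tag{3}$$

*Decoy records.* Let $\Lambda$ be an equally spaced $(4\ell+1)\times(4\ell+1)$ grid in $[\frac14,\frac34]^2$. Lagrange interpolation gives coefficients $c_\lambda$, bounded in terms of $\ell$, such that $p(\lambda^*)=\sum_{\lambda\in\Lambda}c_\lambda p(\lambda)$ for all polynomials $p$ of degree at most $4\ell$.

For each $\lambda\in\Lambda$, we claim that there is a function $\psi_\lambda$ of the $X$-bits with $|\psi_\lambda|\le1$, $E_{\Pi_\lambda}\psi_\lambda=0$, and
$$E_{\Pi_\lambda}\Big[\psi_\lambda\prod_{i\in U}(\xi_i-\lambda(i))\Big]=-\frac{(1-\eta)|\Lambda|}{\eta}\,c_\lambda m_U\qquad(1\le|U|\le4\ell).\tag{4}$$
These conditions define a linear functional on polynomials of degree at most $4\ell$. By (3), its norm with respect to $L^2(\Pi_\lambda)$ is $O_\ell(n^{-0.05})$. By Fact B, the same is true with respect to $L^1(\Pi_\lambda)$. For large $n$, the Hahn–Banach theorem therefore supplies $\psi_\lambda$.

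Define the probability distributions
$$\mu_{X,\beta}=(1-\eta)\nu_{X,\beta}+\frac\eta{|\Lambda|}\sum_\lambda(1+\psi_\lambda)\Pi_\lambda,\qquad \mu=(1-\eta)\Pi_{\lambda^*}+\frac\eta{|\Lambda|}\sum_\lambda\Pi_\lambda .$$
They have the same moments up to degree $4\ell$. Indeed, let $f$ be multilinear of degree at most $4\ell$. Then $p_U(\lambda)=E_{\Pi_\lambda}\partial_Uf$ is a polynomial of degree at most $4\ell$. Taylor expansion in the $X$-bits and (4) give
$$E_{\mu_{X,\beta}}f-E_\mu f=(1-\eta)\sum_{U\ne\emptyset}m_U\Big(p_U(\lambda^*)-\sum_\lambda c_\lambda p_U(\lambda)\Big)=0 .$$

*The database.* For each triple, form the OR of its own bit and the bits of its three points. Plant these $\binom P3$ derived bits as in Section 5.1, among $d=P^\kappa$ attributes, where $\kappa=\lceil n^{0.55}\rceil$.

An itemset of marked items whose triples touch $w$ points outside $X$ has support at most $\eta+e^{-w/\kappa}$. A frequent itemset therefore has $w<\kappa\ln(2/\theta)$. Its length is bounded by a constant $k$ independent of $P$, and there are $O_n(d^{\ln(2/\theta)})$ frequent itemsets. For large $P$, the distribution lies in $\mathcal C(F,k)$ with $F=d^C$.

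The itemset of all triples inside $X$ has support at least $(1-\eta)^2$ if $\beta=1$, and at most $2\eta$ if $\beta=0$. A correct scheme must therefore have transcripts at distance at least $1/3$, for every $X$ and every placement. Suppose that $N\le F^s$, and choose $X$ and the placement uniformly.

*First round.* Any $\ell$ derived bits depend on at most $4\ell$ original bits, so they have the same law under $\mu_{X,\beta}$ and $\mu$. By Lemma 3, replacing $\mu_{X,\beta}$ by $\mu$ for the first group changes the transcript, in expected distance, by at most
$$N\cdot O_{\varepsilon,\ell}\big((P^3/d)^{\ell/2}\big)\le F^s\cdot O_{\varepsilon,\ell}(d^{-\ell/4})=o(1).$$
After this replacement, the second-round matrices are independent of $(X,\beta)$. Condition on the placement, the public randomness and the first-round reports.

*Second round.* Regard a client's matrix as a channel from the original bits. Write its rows as $q_vf_v$ with $E_{\Pi_{\lambda^*}}f_v=1$, so that $\sum_vq_v=1$ and $\|f_v\|_2\le\gamma$.

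The decoys do not depend on $\beta$. The density of $\mu_{X,1}-\mu_{X,0}$ with respect to $\Pi_{\lambda^*}$ is therefore a function $\Gamma_X$ of the $X$-bits alone, and $\|\Gamma_X\|_2=O_n(1)$.

Expand $\Gamma_X$ in the orthonormal product basis of $\Pi_{\lambda^*}$. Its coefficient at a set $U$ vanishes unless $U$ consists of $X$-bits and contains at least $t$ triples of some spread set. Such a $U$ touches more than $n^{0.6}$ points. A fixed set of that many points lies in $X$ with probability at most $(n/P)^{n^{0.6}}$. By Cauchy–Schwarz and Parseval,
$$E_X|\langle f_v,\Gamma_X\rangle|^2\le O_n(1)\,\gamma^2(n/P)^{n^{0.6}} .$$

The second group thus contributes expected distance $N\cdot O_{n,\varepsilon}(P^{-n^{0.6}/2})$. This is $o(1)$ once $n^{0.6}>2sC\kappa$, which holds for large $n$. The two transcripts are then at expected distance $o(1)$, a contradiction. ∎

## 7 Related Work

Amplification is due to Evfimievski, Gehrke and Srikant [11], and the matrix formulation to Agrawal and Haritsa [1]. Practical locally private itemset miners include that of Wang, Li and Jha [22]. Hashing a record before applying randomized response is the local hashing technique of [21].

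The closest bounds are those for marginals. Thaler, Ullman and Vadhan [20] applied Chebyshev approximation to private marginals. Edmonds, Nikolov and Ullman [10] characterized one-round schemes for small $\varepsilon$ and obtained the $(d/k)^{\Omega(\sqrt k)}$ lower bound. Theorem 1 replaces the length by the logarithm of the number of maximal patterns, and determines the dependence on large $\varepsilon$.

The estimator of Section 3 is close to those for lossy population recovery [16, 19], where the channel is a given erasure channel. It is also close to the low-weight polynomials of Chandrasekaran et al. [6]. Theorem 1(b) shows that no choice of channel improves the exponent by more than a constant factor. Its proof combines dual polynomials, as in [10], with the hypercontractive bound that Gavinsky et al. [12] used for one-way communication.

Lemma 2 is a greedy set-cover argument. The greedy step in Lemma 4 appears in the free-sets of Boulicaut, Bykowski and Rigotti [4] and in the decomposition of Gupta et al. [13]. The covers resemble hypergraph containers [2]. Diakonikolas, Kane and Ren [9] combined conditioning with Chebyshev polynomials to learn conjunctions agnostically with $2^{\tilde O(d^{1/3})}$ adaptive statistical queries. That bound does not depend on the output size. In Lemma 4 it is the output size that forces the covers to shrink.

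Separations between interactive and non-interactive local privacy are known for learning problems [7, 8, 15], and separations between numbers of rounds for pointer chasing [14]. For the low-privacy regime of histogram estimation, see [5].

## 8 Conclusions and Future Work

We have determined, up to constants in the exponent, how many clients the best perturbation matrix needs to identify frequent itemsets. The cost is set by the number of maximal patterns. It is attained by the gamma-diagonal matrix applied to a sampled digest of the record. Doubly logarithmically many changes of matrix make the cost polynomial in the output, and a single change does not.

The constants depend on $\theta$ and $\alpha$, and have been neither optimized nor tested on data. The membership rule of Theorem 1 takes time $D^{O(\ln M)}$. The least number of rounds that permits output-polynomial mining lies between $3$ and $\log_2\log_2k+O(1)$, and its exact value remains open.
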